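# A Short Proof that an Overloaded Counter Sketch Destroys Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the information destruction theorem of Veitch and Tune for the counter array sketch. The setting is theirs: a counter receives a Poisson number of flows, and each flow size from 1 to $W$ has positive probability. The theorem states that for $W>3$ the per-counter Cramér-Rao bound for each of these probabilities attains a global minimum at a finite positive load. We derive it from an explicit inequality valid at every load, using elementary properties of the Poisson distribution and the Cauchy-Schwarz inequality. No Gaussian approximation or eigenvalue analysis is needed. One more application of Cauchy-Schwarz gives the exact growth order of the bound, and the high-load orders of all eigenvalues of the Fisher Information.

**Index Terms**—Compound Poisson distribution, Cramér-Rao lower bounds, Fisher Information, flow size distribution, sketching.

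## I. INTRODUCTION

A router that cannot afford a record for every flow can still measure the distribution of flow sizes with the counter array sketch (Sk) of Kumar et al. [2]. Each flow is hashed to a counter, which accumulates the packets of all flows sent to it. Raising the load $\alpha$, the mean number of flows per counter, brings in more data but makes each counter harder to interpret.

Building on [3], Veitch and Tune [1] showed that the second effect eventually wins. Let $W$ be the maximum flow size, and let $I_k(\alpha)$ be the per-counter Cramér-Rao Lower Bound (CRLB) for the proportion of flows of size $k$. Their central result [1, Thm. 7] is that, in the Poisson counter model with all proportions positive and $W>3$, each $I_k$ has a global minimum at a finite load. This is the reason for sampling flows before sketching them, as their Optimized Flow Sampling Sketch does.

The argument in [1], the only earlier one we know, has four stages. It approximates the counter density by a Gaussian. It expands the resulting Fisher matrix as an infinite sum of rank-1 matrices, and extracts eigenvalue orders by row reduction. It transfers these orders to the constrained inverse. Finally, it appeals to the non-orthogonality of each coordinate vector to the dominant eigenvector. This route is delicate, because the eigenvalue that matters is smaller than the matrix entries by a factor of order $\alpha^{W-2}$, and the error of the Gaussian approximation is not estimated.

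Our proof needs none of these stages. We perturb the flow size distribution in a single direction, given by alternating binomial coefficients. The counter density then changes by a difference of order $W-1$. The noise from flows of size 1 is enough to hide this change: we split that noise into independent pieces and let each piece absorb one difference.

The tools are known, and our contribution is their application to this theorem. Lemma 1 is a form of the Data Processing Inequality for Fisher Information [4]. Sharing derivatives among independent summands is the idea behind the product bound for higher order Fisher Information of Lions and Toscani [5] and Bobkov [6], and it is standard for differences in total variation [7]. For a pure Poisson law, the exact counterpart of our bound (7) is the Charlier-Parseval identity [8]. Perturbations that preserve low order moments are a common source of statistical lower bounds [9]. Information loss in compound Poisson observations has also been studied by Duval and Hoffmann [10], for the intensity, and by Zhang and Zhao [11], for testing under unknown intensity.

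Section II sets out the model and Section III proves the theorem. Section IV, on which that proof does not depend, recovers the eigenvalue orders of [1, Thms. 5 and 6]. Section V concludes.

## II. SK AND FISHER INFORMATION

We write $[W]=\{1,\dots,W\}$, $\mathbf 1$ for the vector of ones, and $\mathbf e_k$ for the $k$-th coordinate vector.

### A. The Counter Model

We use the model of [1, Sec. II]. Fix $W\ge2$ and a flow size distribution $\boldsymbol\theta$, with $\theta_k>0$ for $k\in[W]$ and $\sum_k\theta_k=1$. At load $\alpha>0$ a counter holds
$$C=\sum_{k=1}^W kX_k$$
packets, where the $X_k$ are independent Poisson variables with means $\alpha\theta_k$. The density $c_j=\Pr(C=j)$ is positive for all $j\ge0$, since $\theta_1>0$. Its generating function is
$$C^*(s)=\mathbb E[s^C]=\exp\Big(\alpha\sum_{k=1}^W\theta_k(s^k-1)\Big).\tag{1}$$

As in [1], gradients in $\boldsymbol\theta$ are taken before the constraint $\sum_k\theta_k=1$ is imposed. To a direction $\mathbf v\in\mathbb R^W$ we attach a polynomial $V$ and coefficients $a_1,\dots,a_W$, defined by
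$$V(s)=\sum_{k=1}^W v_k(s^k-1)=\sum_{r=1}^W a_r(s-1)^r .$$
Since (1) is entire in $(s,\boldsymbol\theta)$, we may differentiate it coefficient by coefficient, obtaining
$$\sum_{j\ge0}(\mathbf v^T\nabla c_j)\,s^j=\alpha V(s)\,C^*(s).\tag{2}$$

### B. Fisher Information and the Constrained CRLB

The per-counter Fisher Information is
$$\mathbf J(\alpha)=\sum_{j\ge0}\frac{(\nabla c_j)(\nabla c_j)^T}{c_j}.\tag{3}$$
Lemma 3 below checks that it is finite and positive definite. Let the columns of $\mathbf U$ be an orthonormal basis of $\mathbf 1^\perp$. The constrained CRLB [12] and its diagonal entries are
$$\mathcal I^+(\alpha)=\mathbf U(\mathbf U^T\mathbf J\mathbf U)^{-1}\mathbf U^T,\qquad I_k(\alpha)=\mathbf e_k^T\,\mathcal I^+(\alpha)\,\mathbf e_k .$$
This $I_k$ is the function in [1, Thm. 7]. The per-flow quantities of [1] are $\mathbf J_{\rm Sk}=\mathbf J/\alpha$ and $\mathcal I^+_{\rm Sk}=\alpha\,\mathcal I^+$.

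For every $\mathbf b\in\mathbb R^W$,
$$\mathbf b^T\mathcal I^+\mathbf b=\max_{\mathbf v\perp\mathbf 1,\ \mathbf v\ne\mathbf 0}\ \frac{(\mathbf b^T\mathbf v)^2}{\mathbf v^T\mathbf J\mathbf v}.\tag{4}$$
To see this, put $\mathbf v=\mathbf U\mathbf x$ and $\mathbf K=\mathbf U^T\mathbf J\mathbf U$, and apply Cauchy-Schwarz, with its equality case, to $\mathbf K^{-1/2}\mathbf U^T\mathbf b$ and $\mathbf K^{1/2}\mathbf x$. A lower bound on $I_k$ therefore needs only one direction carrying little information.

## III. THE OPTIMAL LOAD OF SK

### A. Upper Bounds on $\mathbf J(\alpha)$

**Lemma 1:** Let $H$ be a square-integrable random variable, defined jointly with $C$, such that $\mathbb E[Hs^C]=\alpha V(s)C^*(s)$ for $|s|<1$. Then $\mathbf v^T\nabla c_j=\mathbb E[H1_{\{C=j\}}]$ for all $j$, and $\mathbf v^T\mathbf J\mathbf v\le\mathbb E[H^2]$.

*Proof:* The first claim follows on comparing coefficients with (2). Cauchy-Schwarz then gives $(\mathbf v^T\nabla c_j)^2/c_j\le\mathbb E[H^21_{\{C=j\}}]$. Sum over $j$. ∎

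To construct such variables, note that if $Y$ is Poisson with mean $\tau$, then $\mathbb E[Ys^Y]=\tau s\,\mathbb E[s^Y]$. Hence $Z=Y/\tau-1$ satisfies
$$\mathbb E[Z]=0,\qquad \mathbb E[Z^2]=1/\tau,\qquad \mathbb E[Zs^Y]=(s-1)\,\mathbb E[s^Y].\tag{5}$$

**Lemma 2:** For every $\alpha>0$ and $\mathbf v\in\mathbb R^W$,
$$\mathbf v^T\mathbf J\mathbf v\le\alpha\sum_{k=1}^W\frac{v_k^2}{\theta_k},\tag{6}$$
$$\mathbf v^T\mathbf J\mathbf v\le\alpha^2\sum_{r=1}^W a_r^2\Big(\frac{W}{\alpha\theta_1}\Big)^r.\tag{7}$$

*Proof:* By independence, and (5) with $s^k$ in place of $s$,
$$\mathbb E[(X_k/\theta_k-\alpha)s^C]=\alpha(s^k-1)C^*(s).$$
So Lemma 1 applies to $H=\sum_kv_k(X_k/\theta_k-\alpha)$, whose second moment is the right side of (6).

For (7), realize $X_1$ as $Y_1+\dots+Y_W$, where the $Y_i$ are Poisson with mean $\tau=\alpha\theta_1/W$, independent of each other and of $X_2,\dots,X_W$. Put $Z_i=Y_i/\tau-1$. By independence and (5),
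$$\mathbb E[Z_1\cdots Z_r\,s^C]=(s-1)^rC^*(s),\qquad r\in[W].$$
So Lemma 1 applies to
$$H=\alpha\sum_{r=1}^Wa_r\,Z_1\cdots Z_r .$$
Two products of different lengths are orthogonal, because the last factor of the longer one has mean zero and is independent of all the other factors. Hence $\mathbb E[H^2]=\alpha^2\sum_ra_r^2\tau^{-r}$, which gives (7). ∎

The next lemma is the routine regularity needed for a minimum to be attained.

**Lemma 3:** The matrix $\mathbf J(\alpha)$ is finite, positive definite and continuous on $(0,\infty)$. In particular each $I_k$ is continuous there.

*Proof:* Fix $\beta>0$ and let $0<\alpha\le\beta$. The Poisson formula shows that each value of $(X_1,\dots,X_W)$ is at most $e^\beta$ times as likely at load $\alpha$ as at load $\beta$. Thus $c_j(\alpha)\le e^\beta c_j(\beta)$.

The first choice of $H$ above, together with $0\le X_k\le C$, gives $|\partial c_j/\partial\theta_k|\le(j/\theta_k+\beta)c_j(\alpha)$. The $(i,k)$ entry of the $j$-th term of (3) is therefore at most
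$$e^\beta(j/\theta_i+\beta)(j/\theta_k+\beta)\,c_j(\beta)$$
in absolute value. This is summable because $C$ has finite variance. So (3) is a uniformly convergent series of continuous functions on $(0,\beta]$.

If $\mathbf v^T\mathbf J\mathbf v=0$, then $\mathbf v^T\nabla c_j=0$ for all $j$. By (2) this forces $V=0$, and so $\mathbf v=\mathbf 0$. ∎

### B. Information Destruction

**Theorem 4:** In the model of Section II, for every $k\in[W]$ and $\alpha>0$,
$$I_k(\alpha)\ \ge\ \max\left\{\frac{\theta_k(1-\theta_k)}{\alpha},\ \ \binom{W-1}{k-1}^{2}\Big(\frac{\theta_1}{W}\Big)^{W-1}\frac{\alpha^{W-3}}{1+W/(\alpha\theta_1)}\right\}.\tag{8}$$
Consequently, if $W>3$, then $I_k(\alpha)\to\infty$ both as $\alpha\to0$ and as $\alpha\to\infty$, and $I_k$ attains a global minimum at some $\alpha_k^*\in(0,\infty)$.

*Proof:* We use (4) with $\mathbf b=\mathbf e_k$ and two choices of $\mathbf v$.

First take $\mathbf v=\mathbf e_k-\boldsymbol\theta$, which is orthogonal to $\mathbf 1$. Here $v_k=1-\theta_k$, and (6) reads $\mathbf v^T\mathbf J\mathbf v\le\alpha(1-\theta_k)/\theta_k$. This gives the first bound.

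Next take $v_i=(-1)^{W-i}\binom{W-1}{i-1}$, so that $\sum_iv_is^i=s(s-1)^{W-1}$. Setting $s=1$ shows that $\mathbf v\perp\mathbf 1$, and therefore
$$V(s)=s(s-1)^{W-1}=(s-1)^{W-1}+(s-1)^W .$$
Only two terms of (7) survive:
$$\mathbf v^T\mathbf J\mathbf v\le\alpha^2\Big(\frac W{\alpha\theta_1}\Big)^{W-1}\Big(1+\frac W{\alpha\theta_1}\Big).$$
This gives the second bound.

The first bound diverges as $\alpha\to0$, and for $W>3$ the second diverges as $\alpha\to\infty$. Since $I_k$ is continuous, it attains its minimum on $(0,\infty)$. ∎

This proves [1, Thm. 7], and it also explains the exponent. The second direction leaves the first $W-2$ moments of the flow size unchanged, so the density responds only through differences of order at least $W-1$. The load amplifies the perturbation, multiplying the information by $\alpha^2$, while each difference costs a factor of order $1/\alpha$. The net order is $\alpha^{3-W}$. No entry of the direction vanishes, so every $\theta_k$ is affected.

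Like the statement of [1, Thm. 7], Theorem 4 does not assert that the minimizing load is unique. The word "unique" appears at the end of the proof in [1], but the argument there addresses only existence. We also leave open the conjecture of [1, Sec. V-A] that the first local minimum is the global one.

### C. Sampling Before Sketching

Let $W>3$. If each flow is kept independently with probability $p_f$, the counts $X_k$ remain independent and Poisson, and the per-counter bound becomes $I_k(p_f\alpha)$. Whenever $\alpha\ge\alpha_k^*$, the choice $p_f=\alpha_k^*/\alpha$ is therefore optimal and achieves $I_k(\alpha_k^*)$.

Collision-free Flow Sampling at the same rate has bound $\theta_k(1-\theta_k)/\alpha_k^*$ in this normalization. The ratio of the two bounds depends on $\boldsymbol\theta$ and $k$, but not on the offered load $\alpha$. The same holds for any other fixed target load, including the first local minimum used in [1]. This is the constant factor comparison with Flow Sampling made there.

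## IV. THE LARGE-$\alpha$ BEHAVIOR OF SK

We now show that (7) is tight up to constants at high load. In this section $W\ge2$ and $\alpha\ge1$. We write $f\asymp g$ when each of $f,g$ is at most a constant multiple of the other, with constants independent of $\alpha$ and $\mathbf v$.

### A. A Matching Lower Bound on $\mathbf J(\alpha)$

**Theorem 5:** In the model of Section II, for $\alpha\ge1$ and $\mathbf v\in\mathbb R^W$,
$$\mathbf v^T\mathbf J\mathbf v\asymp\sum_{r=1}^W\alpha^{2-r}a_r^2.\tag{9}$$

*Proof:* The upper bound follows from (7). For the lower bound, let $0\le s<1$. Cauchy-Schwarz applied to (2) gives
$$\big(\alpha V(s)C^*(s)\big)^2\le(\mathbf v^T\mathbf J\mathbf v)\,C^*(s^2).$$
By (1) and the inequality $1-s^k\le W(1-s)$,
$$\frac{C^*(s^2)}{C^*(s)^2}=\exp\Big(\alpha\sum_k\theta_k(1-s^k)^2\Big)\le e^{\alpha W^2(1-s)^2}.$$
Taking $s=1-t/\sqrt\alpha$ with $0<t\le1$, we obtain
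$$\mathbf v^T\mathbf J\mathbf v\ge e^{-W^2}\Big(\sum_{r=1}^Wy_r(-t)^r\Big)^2,\qquad y_r=\alpha^{1-r/2}a_r .$$
Integrate over $t\in(0,1]$. The right side becomes a quadratic form in $\mathbf y$ that depends only on $W$. It is positive definite because the powers of $t$ are linearly independent. It is thus at least a positive constant times $\sum_ry_r^2$, as required. ∎

### B. Eigenvalues and Variances

**Corollary 6:** In the model of Section II, the following hold for $\alpha\ge1$.

1. The $r$-th largest eigenvalue of $\mathbf J$ is $\asymp\alpha^{2-r}$, for $r\in[W]$.
2. The $r$-th smallest positive eigenvalue of $\mathcal I^+$ is $\asymp\alpha^{r-2}$, for $r\in[W-1]$.
3. If $b_i=p(i)$ for a fixed polynomial $p$ of degree $d\in[W-1]$, then $\mathbf b^T\mathcal I^+\mathbf b\asymp\alpha^{d-2}$. In particular $I_k(\alpha)\asymp\alpha^{W-3}$ for every $k$.

*Proof:* The map $\mathbf v\mapsto\mathbf a$ is a fixed change of basis for the polynomials of degree at most $W$ that vanish at $1$. Thus $\|\mathbf v\|\asymp\|\mathbf a\|$. By (9), the Rayleigh quotient of $\mathbf J$ at $\mathbf v$ is comparable to that of $\operatorname{diag}(\alpha^{2-r})$ at $\mathbf a$. The min-max characterization of eigenvalues gives the first claim.

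Evaluating $V(0)$ shows that $\mathbf v\perp\mathbf 1$ exactly when $\sum_r(-1)^ra_r=0$. So $a_1,\dots,a_{W-1}$ are free coordinates on $\mathbf 1^\perp$, and there $a_W^2\le(W-1)\sum_{r<W}a_r^2$. Since $\alpha\ge1$, the last term of (9) is absorbed by the others:
$$\mathbf v^T\mathbf J\mathbf v\asymp\sum_{r=1}^{W-1}\alpha^{2-r}a_r^2,\qquad\mathbf v\perp\mathbf 1.\tag{10}$$
By min-max again, the eigenvalues of $\mathbf U^T\mathbf J\mathbf U$ have orders $\alpha^{2-r}$, $r\in[W-1]$. Their reciprocals are the positive eigenvalues of $\mathcal I^+$, which gives the second claim.

For the third, write $p(x)=\sum_{r=0}^dp_r\binom xr$ with $p_d\ne0$. The binomial theorem gives $a_r=\sum_i\binom irv_i$, so $\mathbf b^T\mathbf v=\sum_{r=1}^dp_ra_r$ on $\mathbf 1^\perp$. Then (4), (10) and Cauchy-Schwarz with its equality case yield
$$\mathbf b^T\mathcal I^+\mathbf b\asymp\sum_{r=1}^dp_r^2\,\alpha^{r-2}\asymp\alpha^{d-2}.$$
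The Lagrange polynomial interpolating $\mathbf e_k$ on $[W]$ has degree exactly $W-1$, which gives the order of $I_k$. ∎

In per-flow terms, $\mathbf J_{\rm Sk}$ has eigenvalues of orders $1,\alpha^{-1},\dots,\alpha^{1-W}$, and $\mathcal I^+_{\rm Sk}$ has positive eigenvalues of orders $1,\alpha,\dots,\alpha^{W-2}$. These are the orders found in [1, Sec. III], obtained here for the exact Fisher matrix of the Poisson model.

The third claim also identifies which linear quantities suffer from overload. The bound for the mean flow size decays as $1/\alpha$, that for the second moment stays bounded, and those for moments of order $3,\dots,W-1$ diverge. In particular, $I_k$ diverges at high load if and only if $W>3$.

## V. CONCLUSIONS

For the Poisson counter model with $W>3$ and all $\theta_k>0$, we have shown that the existence of an optimal load follows from two explicit perturbations of $\boldsymbol\theta$. One shows that a lightly loaded counter sees too few flows. The other, combined with a splitting of the flows of size 1, shows that a heavily loaded counter cannot resolve the $(W-1)$-th moment of the flow size. The resulting inequality holds at every load, and its growth order $\alpha^{W-3}$ is exact.

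## REFERENCES

[1] D. Veitch and P. Tune, "Optimal skampling for the flow size distribution," *IEEE Trans. Inf. Theory*, vol. 61, no. 6, pp. 3075–3099, 2015.

[2] A. Kumar, M. Sung, J. Xu, and J. Wang, "Data streaming algorithms for efficient and accurate estimation of flow size distribution," in *Proc. ACM SIGMETRICS*, 2004.

[3] P. Tune and D. Veitch, "Sampling vs sketching: An information theoretic comparison," in *Proc. IEEE INFOCOM*, 2011, pp. 2105–2113.

[4] R. Zamir, "A proof of the Fisher information inequality via a data processing argument," *IEEE Trans. Inf. Theory*, vol. 44, no. 3, pp. 1246–1250, 1998.

[5] P.-L. Lions and G. Toscani, "A strengthened central limit theorem for smooth densities," *J. Funct. Anal.*, vol. 129, pp. 148–167, 1995.

[6] S. G. Bobkov, "Fisher-type information involving higher order derivatives," arXiv:2412.10200, 2024.

[7] A. Röllin and N. Ross, "Local limit theorems via Landau-Kolmogorov inequalities," arXiv:1011.3100, 2010.

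[8] V. Zacharovas and H.-K. Hwang, "A Charlier-Parseval approach to Poisson approximation and its applications," arXiv:0810.4756, 2008.

[9] Y. Wu and P. Yang, "Polynomial methods in statistical inference: Theory and practice," *Found. Trends Commun. Inf. Theory*, vol. 17, no. 4, 2020.

[10] C. Duval and M. Hoffmann, "Statistical inference across time scales," arXiv:1106.1031, 2011.

[11] K. Zhang and M. Zhao, "Which photon sums retain a spectral decision under unknown brightness?" arXiv:2612.27514, 2026.

[12] P. Stoica and B. C. Ng, "On the Cramér-Rao bound under parametric constraints," *IEEE Signal Process. Lett.*, vol. 5, no. 7, pp. 177–179, 1998.
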